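# FEATURE SELECTION AT ALL STATIONARY POINTS OF THE SCALED LASSO IN MIXTURE-OF-EXPERTS REGRESSION: GAUSSIAN NOISE FEATURES CAN ENTER ONLY THROUGH THE GATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for the Lasso in mixture-of-experts (MoE) models concern a global minimizer over a bounded parameter set, whereas the EM algorithm returns only a stationary point. We prove a feature selection theorem for all stationary points, saddle points included. We consider soft-max gated Gaussian experts with free covariances and a scale-invariant Lasso penalty. The irrelevant features are assumed Gaussian and must satisfy a nodewise irrepresentable condition. The responses and the $s$ remaining features are arbitrary, and no parameter is bounded. Above an explicit penalty level, with high probability, no stationary point has an irrelevant feature in its experts unless its gate has one. In mixtures of regressions, therefore, no stationary point selects one. For $p-s$ independent standard Gaussian irrelevant features, $K$ experts and a $q$-dimensional response, the level is $\frac32\sqrt{(\ln p+O(Kq(s+q)\ln n))/n}$. The constant $3/2$ cannot be lowered below $\sqrt2$, even for one expert. With gates on all features, the guarantee holds along an alternating EM scheme started from a constant gate and arbitrary experts.

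2020 Mathematics Subject Classification. 62H30, 62J07.

## 1. INTRODUCTION

Mixture-of-experts (MoE) models [6] describe a heterogeneous regression through several simple regressions, the experts, whose weights are given by a gating function of the covariates. Constant gates give the finite mixtures of regressions. When the number $p$ of features exceeds the sample size $n$, these models are fitted by $l_1$-penalized likelihood [1, 7, 8, 14], largely in order to find out which features matter.

For a mixture of Gaussian regressions with conditional density $s_\psi$, Städler, Bühlmann and van de Geer [14] introduced the scale-invariant criterion

$$-\frac1n\sum_{i=1}^n\ln s_\psi(y_i|x_i)+\lambda\sum_{k=1}^K\frac{\|\beta_k\|_1}{\sigma_k},\tag{1.1}$$

together with versions weighted by the mixing proportions. Their fast-rate oracle inequality needs a nonsingular Fisher information. Meynet [11] and Devijver [4] obtained $l_1$-oracle inequalities without this condition. Nguyen, Nguyen, Chamroukhi and McLachlan [13], whose paper is our starting point, extended those inequalities to soft-max gates.

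These $l_1$-oracle inequalities leave three gaps. They control a density and say nothing about the selected features. They require bounds on all parameters, and the penalty level depends on those bounds. Finally, they concern the global minimizer of a nonconvex criterion, while an EM algorithm returns a stationary point that depends on its initialization. Analyses of high-dimensional EM such as [16, 19] address the last point by assuming a correct model and an initial value near the truth.

We show that a stationary point can be far from the truth and still contain no false feature. Suppose that all but $s$ features are independent standard Gaussian noise, and let

$$\lambda\ \ge\ \frac32\sqrt{\frac{\ln(p/\delta)+CK(s+1)\ln n}{n}},$$

where $C$ is an absolute constant and the right-hand side is at most one. Then, with probability at least $1-\delta$, *every* stationary point of (1.1) has zero coefficients on *every* noise feature. The responses need not follow a mixture model, have moments, or be independent of each other.

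This is a special case of Theorem 3.1, which allows multivariate responses, certain correlated Gaussian designs, and any soft-max gate that uses no irrelevant feature. Theorem 3.2 bounds the number of false features in the experts under an arbitrary gate. Theorem 3.3 gives an EM scheme that keeps them out of the gate as well. Theorem 3.4 and Corollary 3.5 show when the relevant features are also found.

Section 2 sets out the framework, Section 3 states the results, and Section 4 compares them with earlier work. The proofs are in Sections 5 and 6. Section 7 concludes, and Appendix A recalls two counting bounds.

## 2. NOTATION AND FRAMEWORK

We observe $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$ for $i\in[n]=\{1,\dots,n\}$, with $n\ge3$. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|_F$ for the Frobenius norm, and $P_n$ for the average over $i$. The letter $C$ denotes absolute constants.

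### 2.1. Gaussian experts with soft-max gating functions

We fit the conditional densities

$$s_\psi(y|x)=\sum_k g_k(x;\gamma)\,\phi\Big(y;\beta_{k0}+\sum_{j=1}^p\beta_{kj}x_j,\Sigma_k\Big),\qquad g_k(x;\gamma)=\frac{e^{\gamma_{k0}+\gamma_k^\top x}}{\sum_l e^{\gamma_{l0}+\gamma_l^\top x}}.$$

Here $\phi$ is the Gaussian density, $\beta_{kj}\in\mathbb R^q$, and there are at most $K$ experts. The parameter $\psi=(\gamma,\beta,\Sigma)$ is unrestricted apart from $\Sigma_k\succ0$. The gate may be confined to a prescribed set of features, and the empty set gives a mixture of regressions.

The standardized slopes, standardized residuals and posterior weights are

$$\theta_{kj}=\Sigma_k^{-1/2}\beta_{kj},\qquad r_{ik}=\Sigma_k^{-1/2}(y_i-\beta_{k0})-\sum_j\theta_{kj}x_{ij},$$

$$\tau_{ik}\propto g_k(x_i;\gamma)\det(\Sigma_k)^{-1/2}e^{-|r_{ik}|^2/2},\qquad \sum_k\tau_{ik}=1.$$

### 2.2. The penalized likelihood and its stationary points

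For $\lambda>0$ and $\mu\ge0$, let $\mathcal L(\psi)=-P_n\ln s_\psi+\operatorname{pen}(\psi)$, where

$$\operatorname{pen}(\psi)=\lambda\sum_k\sum_{j=1}^p\big(|\gamma_{kj}|+|\theta_{kj}|\big)+\mu\sum_k\operatorname{tr}\Sigma_k^{-1}.\tag{2.1}$$

For $q=1$ and $\mu=0$, this is the penalty of [13] with the expert slopes standardized as in (1.1). The optional last term is a usual protection against degenerate variances [2].

We call $\psi$ *expert-stationary* if all one-sided directional derivatives of $\mathcal L$ in $(\beta,\Sigma)$ are nonnegative at $\psi$. We call it *stationary* if this also holds in the free coordinates of $\gamma$. Local minimizers and fixed points of EM are stationary.

### 2.3. Assumption on the irrelevant features

Let $S\subset[p]$ have size $s$. The features outside $S$ are called irrelevant. The set $S$ is unknown and need not be minimal. Suppose that

$$x_{i,S^c}=a+Rx_{i,S}+Z_i,\tag{2.2}$$

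where $a$ and $R$ are deterministic, and the $Z_i$ are i.i.d. $\mathcal N(0,\Lambda^{-1})$ and independent of $(x_{i,S},y_i)_{i\in[n]}$. For $j\notin S$, put $\nu_j^2=1/\Lambda_{jj}$. The residual of feature $j$ given all other features is

$$E_{ij}:=\nu_j^2(\Lambda Z_i)_j=x_{ij}-\omega_{j0}-\sum_{l\in[p]\setminus\{j\}}\omega_{jl}x_{il}\ \sim\ \mathcal N(0,\nu_j^2),\tag{2.3}$$

where the coefficients $\omega_{jl}$ are obtained by substituting (2.2).

**Assumption (A).** Relation (2.2) holds, and there is $\eta\in(0,1]$ such that, for every $j\notin S$,

$$\nu_j\le1\qquad\text{and}\qquad\sum_{l\in[p]\setminus\{j\}}|\omega_{jl}|\le1-\eta .$$

Independent standard Gaussian noise features give $\eta=1$. A Gaussian design with covariances $\varrho^{|j-l|}$, $|\varrho|<1$, gives $\eta=(1-|\varrho|)^2/(1+\varrho^2)$ for any $S$ such that the response is independent of the other features given those in $S$. Nothing is assumed about the law of $(x_{i,S},y_i)_{i\in[n]}$, which may be deterministic.

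## 3. FEATURE SELECTION AT ALL STATIONARY POINTS

Let $G(\psi)$ be the set of irrelevant features used by the gate, that is, with some $\gamma_{kj}\ne0$. Let $J(\psi)$ be the set of irrelevant features used by some expert but not by the gate. Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, and put

$$\kappa=\frac{3\sqrt{2-\eta}}{2\eta},\qquad D=C_0Kq\ln n,\qquad d=s+q+1,$$

$$\lambda_*=\kappa\sqrt{\frac{\ln(p/\delta)+D(d+2)}{n}}.\tag{3.1}$$

**Theorem 3.1 (No false selection).** *Assume (A) and $\lambda_*\le1$. With probability at least $1-\delta$, the following holds simultaneously for all $\lambda\ge\lambda_*$ and $\mu\ge0$. Every expert-stationary point $\psi$ with $G(\psi)=\emptyset$ satisfies*

$$\beta_{kj}=0\qquad\text{for all }k\text{ and all }j\notin S.$$

*In particular, if the gate is constant or is confined to features in $S$, no stationary point uses an irrelevant feature.*

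Theorem 3.1 is the case $\lambda_0=\lambda_*$ of the next result, in which the gate is arbitrary and the penalty level need not depend on $s$.

**Theorem 3.2.** *Assume (A), and let $\lambda_0\in(0,1]$ satisfy*

$$\Gamma:=n\lambda_0^2/\kappa^2-\ln(p/\delta)-D>0 .$$

*With probability at least $1-\delta$, simultaneously for all $\lambda\ge\lambda_0$ and $\mu\ge0$, every expert-stationary point satisfies*

$$\Gamma\,|J(\psi)|\ \le\ Dd+(D+\ln p)\,|G(\psi)|.\tag{3.2}$$

When the gate may use all $p$ features, consider the following scheme. Start from a gate with zero slopes and alternate two steps.

1. For the current gate, take any expert-stationary point. It may be found from any initial experts, with any number of restarts.
2. With the resulting weights $\tau_{ik}$, perform the EM update of the gate: take any minimizer of the convex function

$$\gamma\mapsto-P_n\sum_k\tau_k\ln g_k(x;\gamma)+\lambda\sum_k\|\gamma_k\|_1.\tag{3.3}$$

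The fixed points of this scheme are stationary points of $\mathcal L$.

**Theorem 3.3 (High-dimensional gates).** *Assume (A) and $\lambda_*\le1$. With probability at least $1-\delta$, for all $\lambda\ge\lambda_*$ and $\mu\ge0$, no iterate of any run of this scheme uses an irrelevant feature, in its gate or in its experts.*

We now turn to the relevant features. When the $(x_{i,S},y_i)$ are i.i.d. copies of $(X_S,Y)$ with conditional density $s_0$, write

$$h^2(s_0,f)=\mathbb E\int\Big(\sqrt{s_0(y|X_S)}-\sqrt{f(y|X_S)}\Big)^2dy .$$

**Theorem 3.4 (Oracle inequality).** *In this i.i.d. setting, assume $\mathbb E(|X_S|^2+|Y|^2)\le n$, $\lambda_*\le1$, $\lambda\ge\lambda_*$ and $\mu=1/n$. With probability at least $1-2/n$, every stationary point $\psi$ that uses only features in $S$ satisfies*

$$h^2(s_0,s_\psi)\le P_n\ln\frac{s_0}{s_{\psi'}}+\operatorname{pen}(\psi')+\frac{qDd}{n}\tag{3.4}$$

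*for every $\psi'$ with $\mathcal L(\psi')\ge\mathcal L(\psi)$.*

For fixed $\psi'$, the mean of the first term on the right is the Kullback–Leibler loss of $s_{\psi'}$.

**Corollary 3.5 (Exact selection).** *In the i.i.d. setting, assume (A), and let the gate be constant or confined to features in $S$. Fix $K$, $\eta$ and the law of $(X_S,Y)$, with finite second moments. Suppose that $s_0=s_{\psi_0}$ belongs to the fitted class, possibly with fewer than $K$ experts. Suppose also that, for each $j\in S$, $Y$ is not independent of $X_j$ given $X_{S\setminus\{j\}}$. Let $\ln p=o(n)$, $\mu=\delta=1/n$ and $\lambda_*\le\lambda\to0$.*

*Then $\mathcal L$ has a global minimizer. With probability tending to one, every stationary point with $\mathcal L(\psi)\le\mathcal L(\psi_0)$, and hence every global minimizer, uses exactly the features in $S$.*

## 4. DISCUSSION AND COMPARISONS

The level $\lambda_*$ involves no noise level, separation, mixing proportion or parameter bound. Its leading term $\kappa\sqrt{\ln p/n}$ depends on neither $K$ nor $q$. For $\eta=1$ we have $\kappa=3/2$. The next proposition shows that this is within $7\%$ of the best possible constant, and that Gaussianity cannot simply be dropped.

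**Proposition 4.1.** *Let $q=1$, $S=\emptyset$ and $\mu=0$, with constant gates.*

*(a) Let the features be i.i.d. standard Gaussian, and let the responses be deterministic and not all equal. If $\lambda\le c\sqrt{\ln p/n}$ with $c<\sqrt2$, then with probability tending to one as $p\to\infty$, a stationary point with one expert uses an irrelevant feature.*

*(b) Let $p=1$, let the $x_i$ be independent fair signs, and let the $y_i$ be i.i.d. from $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$, independently of the $x_i$. If $\lambda\to0$ as $n\to\infty$, then with probability tending to one, a local minimizer with two experts uses the feature.*

Assumption (A) is the irrepresentable condition [15, 20], uniform in the signs, for each support $[p]\setminus\{j\}$ with $j\notin S$. It is stronger than the condition for $S$ alone. A guarantee for all supports containing $S$ essentially requires it already in linear regression [20].

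Selection consistency in mixtures of regressions and MoE models was proved in [7, 8] for fixed $p$, a correct model and a known order. Khalili, Liu, Nguyen and Ho [9] recently allowed an overspecified order, for fixed $p$ and a global maximizer with SCAD or MCP penalties. These papers identify the support of each component, whereas we identify the union of the supports. The strong identifiability assumed in [9] excludes Gaussian components with unknown intercept and variance. The obstruction is the heat equation, by which the second derivative of $\phi$ in the mean is twice its derivative in the variance. This equation is known to slow down parameter estimation [5]. Here it is the reason why first-order stationarity suffices.

Loh and Wainwright [10] obtain support recovery at stationary points of nonconvex criteria under restricted strong convexity, by showing that the stationary point is unique. A mixture likelihood can have many stationary points with different values, and we treat them all.

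Stein's identity has been used before to locate stationary points of population objectives. For Gaussian location mixtures, see [3, 18]. For neural networks, Mousavi-Hosseini et al. [12] treat first-order stationary points under a large ridge penalty. Tsikouras et al. [21] allow a small ridge penalty but require second-order stationarity. Our heuristic in Section 5 belongs to this line of work. Our conclusion concerns exact zeros at first-order stationary points of the empirical criterion, with $p\gg n$. Its new ingredients are the use of the covariance equation and the exponential inequality of Lemma 5.4.

Two limitations should be stated. First, we do not exclude stationary points whose gate uses irrelevant features. Theorem 3.2 controls the experts at such points, and Theorem 3.3 gives a scheme that avoids them. Second, the proof needs a free covariance for each expert and the standardized slopes in (2.1). It does not cover a common variance, or the unstandardized penalty of [13].

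## 5. PROOFS OF THE MAIN RESULTS

We first sketch the idea for $q=1$ and one standard Gaussian noise feature $z$, absent from the gate, with standardized slopes $\theta_k$ that are not all zero. Stein's identity gives

$$\mathbb E\Big[z\,\partial_z\ln s_\psi-\frac{\partial_z^2s_\psi}{s_\psi}\Big]=-\mathbb E(\partial_z\ln s_\psi)^2\le0 .$$

The bracket equals $\sum_k\tau_k\theta_kr_kz+\sum_k\tau_k\theta_k^2(1-r_k^2)$. At a stationary point, the slope equations make the sample mean of the first sum positive, and the variance equations do the same for the second. To turn this contradiction into a proof, we construct a version of the bracket whose exponential has mean at most one for every parameter value.

### 5.1. Additional notation

We work under the hypotheses of Theorem 3.2, with $\lambda_0=\lambda_*$ for the other theorems. They imply

$$n\ge C_0,\quad Kq\le n,\quad \ln(p/\delta)\le n,\quad \lambda_0\ge n^{-1/2},\quad \eta^{-1}\le\sqrt n .$$

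Thus $n$ may be taken larger than any given absolute constant. Put

$$t=\frac{2\eta\lambda_0}{3(2-\eta)}\le\frac23\lambda_0 .$$

For distinct $j,l\notin S$ we have $\omega_{jl}=-\nu_j^2\Lambda_{jl}$. Hence the symmetric matrix $\bar\Lambda=(\nu_j^2\nu_l^2\Lambda_{jl})_{j,l\notin S}$ has absolute row sums, and so operator norm, at most $2-\eta$. Gershgorin's theorem also gives $\Lambda\succeq\eta I$, so each $Z_{ij}$ has variance at most $\sqrt n$. The event

$$\mathcal T=\Big\{\max_{i,j}|Z_{ij}|\le n^2\Big\}$$

therefore fails with probability at most $2np\,e^{-n^{7/2}/2}\le\delta/4$. On $\mathcal T$ we have $|E_{ij}|\le2n^2$.

Let $J\subset S^c$. A *configuration on $J$* is an array $\chi=(\alpha_{ik},o_{ik},c_j,e_{kj})$, indexed by $i\in[n]$, $j\in J$ and at most $K$ values of $k$, such that:

- $\alpha_{ik}\in[-\infty,\infty)$, with at least one finite value for each $i$;
- $o_{ik},e_{kj}\in\mathbb R^q$, with $\sum_k|e_{kj}|\le1$;
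- $c_j>0$.

A configuration defines

$$r_{ik}=o_{ik}-\sum_{j\in J}c_je_{kj}Z_{ij},\qquad \tau_{ik}=\frac{e^{\alpha_{ik}-|r_{ik}|^2/2}}{\sum_le^{\alpha_{il}-|r_{il}|^2/2}},\tag{5.1}$$

$$v_{ik}=\big(t\langle e_{kj},r_{ik}\rangle\big)_{j\in J},\qquad B_{kl}=t\sum_{j\in J}\nu_j^2c_j\,e_{kj}e_{lj}^\top,$$

$$\xi_{ik}=v_{ik}^\top E_{i,J}-\tfrac12v_{ik}^\top\bar\Lambda_{JJ}v_{ik}+\ln\det(I+B_{kk})-r_{ik}^\top B_{kk}r_{ik}-\sum_l|B_{lk}r_{ik}|^2,\tag{5.2}$$

and the statistic $\Phi(\chi)=P_n\sum_k\tau_k\xi_k$.

A parameter $\psi$ defines a configuration $\chi_\psi$ on $J(\psi)$ through

$$c_j=\sum_k|\theta_{kj}|,\qquad e_{kj}=\theta_{kj}/c_j,\qquad \alpha_{ik}=\gamma_{k0}+\gamma_k^\top x_i-\tfrac12\ln\det\Sigma_k,$$

with $o_{ik}$ chosen so that (5.1) gives the residuals and weights of Section 2.1. By (2.2), for each $k$, both $\alpha_{ik}$ and $o_{ik}$ are affine functions of $(y_i,x_{i,S\cup G(\psi)})$ with coefficients that do not depend on $i$.

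Finally, let $\mathcal F_J$ be the $\sigma$-field generated by all the $(x_{i,S},y_i)$ and all the $Z_{ij}$ with $j\notin J$.

### 5.2. Main propositions used in the proofs

**Proposition 5.1.** *Every $\mathcal F_J$-measurable configuration $\chi$ on a nonempty set $J$ satisfies $\mathbb E[e^{n\Phi(\chi)}\mid\mathcal F_J]\le1$.*

**Proposition 5.2.** *If $\psi$ is expert-stationary for some $\lambda\ge\lambda_0$ and $\mu\ge0$, then $\Phi(\chi_\psi)\ge|J(\psi)|\,\lambda_0^2/\kappa^2$.*

We also use three lemmas, proved in Section 6. Terms of the form $0/0$ are read as zero.

**Lemma 5.3 (Stationarity equations).** *Let $\psi$ be expert-stationary and $M_k=\sum_j\theta_{kj}\theta_{kj}^\top/|\theta_{kj}|$. For all $k$ and all $j\in[p]$,*

$$P_n\tau_kr_k=0,\qquad |P_n\tau_kr_kx_j|\le\lambda,\qquad\langle\theta_{kj},P_n\tau_kr_kx_j\rangle=\lambda|\theta_{kj}|,\tag{5.3}$$

$$P_n\tau_k(I-r_kr_k^\top)=\lambda M_k+2\mu\Sigma_k^{-1}.\tag{5.4}$$

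*Consequently,*

$$P_n\tau_kr_kr_k^\top\preceq I,\qquad P_n\sum_k\tau_k|r_k|^2+\lambda\sum_{k,j}|\theta_{kj}|\le q.\tag{5.5}$$

**Lemma 5.4 (Change of variables for a mixture).** *Let $f$ be a positive probability density on $\mathbb R^m$ and $N$ a positive definite $m\times m$ matrix. For finitely many $k$, let $W_k\in\mathbb R^{q\times m}$, $o_k\in\mathbb R^q$ and $\alpha_k\in[-\infty,\infty)$, with some $\alpha_k$ finite. Put*

$$r_k(z)=o_k-W_kz,\qquad T_k(z)=z-NW_k^\top r_k(z),\qquad B_{kl}=W_kNW_l^\top,$$

$$\tau_k=\frac{e^{\alpha_k-|r_k|^2/2}}{\sum_le^{\alpha_l-|r_l|^2/2}},\qquad \zeta_k=r_k^\top B_{kk}r_k+\sum_l|B_{lk}r_k|^2 .$$

*Then*

$$\sum_k\det(I+B_{kk})\int\tau_k(z)\,e^{-\zeta_k(z)}f(T_k(z))\,dz\le1 .$$

**Lemma 5.5 (Discretization).** *For disjoint $J,G\subset S^c$, there is a finite $\mathcal F_J$-measurable set $\mathcal C(J,G)$ of configurations on $J$ with*

$$\ln|\mathcal C(J,G)|\le C_1Kq\,(d+|G|+|J|)\ln n,$$

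*where $C_1$ is absolute, and with the following property on $\mathcal T$. Let $\psi$ be expert-stationary for some $\lambda\ge\lambda_0$ and $\mu\ge0$, with $J(\psi)=J$ and $G(\psi)=G$. Then some $\chi\in\mathcal C(J,G)$ has weights within $n^{-5}$ of those of $\psi$ and satisfies*

$$\Phi(\chi)\ge\Phi(\chi_\psi)-|J|/n .$$

*Moreover, for any gate that uses only features in $S$, the values $g_k(x_i;\gamma)$ are within $n^{-5}$ of the weights of some member of $\mathcal C(\emptyset,\emptyset)$.*

### 5.3. Proofs of Theorems 3.1 and 3.2

Fix disjoint $J\ne\emptyset$ and $G$. By Proposition 5.1 and Markov's inequality, outside an event of probability $e^{-3}\delta p^{-|J|-|G|}$,

$$\max_{\chi\in\mathcal C(J,G)}n\Phi(\chi)\le\ln|\mathcal C(J,G)|+|J|\ln(p/\delta)+|G|\ln p+3 .$$

Since $\sum_{J\subset[p]}p^{-|J|}\le e$, these inequalities hold for all $(J,G)$ outside an event of probability $\delta/e$.

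Assume that they hold and that $\mathcal T$ occurs. Let $\psi$ be expert-stationary, with $m=|J(\psi)|\ge1$ and $G=G(\psi)$. Proposition 5.2 and Lemma 5.5 give

$$\frac{mn\lambda_0^2}{\kappa^2}-m\le C_1Kq(d+|G|+m)\ln n+m\ln(p/\delta)+|G|\ln p+3 .$$

For $C_0\ge C_1+4$, this implies (3.2). The case $m=0$ is trivial.

For $\lambda_0=\lambda_*$ we have $\Gamma=D(d+1)$. If $G(\psi)=\emptyset$, then (3.2) gives $|J(\psi)|<1$, which is Theorem 3.1. □

### 5.4. Proof of Proposition 5.1

Given $\mathcal F_J$, the vectors $Z_{i,J}$ are independent. The conditional density $f_i$ of $Z_{i,J}$ satisfies, for $w\in\mathbb R^J$,

$$\ln\frac{f_i(Z_{i,J}-w)}{f_i(Z_{i,J})}=w^\top(\Lambda Z_i)_J-\tfrac12w^\top\Lambda_{JJ}w .$$

Apply Lemma 5.4 with $f=f_i$, with $N=\operatorname{diag}(t\nu_j^2/c_j)$, and with $W_k$ the matrix with columns $c_je_{kj}$. The matrices $B_{kl}$ are then those of Section 5.1. The shift $w=NW_k^\top r_{ik}$ has coordinates $\nu_j^2(v_{ik})_j$, so the last display equals the first two terms of (5.2).

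The lemma thus reads $\mathbb E[\sum_k\tau_{ik}e^{\xi_{ik}}\mid\mathcal F_J]\le1$. By convexity, $\mathbb E[\exp(\sum_k\tau_{ik}\xi_{ik})\mid\mathcal F_J]\le1$. Multiplying over $i$ proves the proposition. □

### 5.5. Proof of Proposition 5.2

Let $J=J(\psi)$ and $m=|J|$. Here $\sum_k|e_{kj}|=1$ for each $j\in J$. We bound the contributions of the terms of (5.2) to $\Phi(\chi_\psi)$.

By (2.3), (5.3) and (A),

$$\langle e_{kj},P_n\tau_kr_kE_j\rangle\ge\lambda|e_{kj}|-(1-\eta)\lambda|e_{kj}| .$$

Summing over $k$ and $j$ shows that the first term contributes at least $t\eta\lambda m$.

By (5.5), the second term contributes at least

$$-\tfrac12(2-\eta)t^2\sum_{j,k}P_n\tau_k\langle e_{kj},r_k\rangle^2\ge-\tfrac12(2-\eta)t^2\sum_{j,k}|e_{kj}|^2\ge-\tfrac12(2-\eta)t^2m .$$

Put $Q=\sum_{k,l}\|B_{kl}\|_F^2$. For $B\succeq0$ we have $\ln\det(I+B)\ge\operatorname{tr}B-\frac12\|B\|_F^2$. By (5.4) and (5.5), the last three terms therefore contribute at least

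$$\sum_k\operatorname{tr}\big(B_{kk}\,P_n\tau_k(I-r_kr_k^\top)\big)-\tfrac12Q-Q\ \ge\ \lambda\sum_k\operatorname{tr}(B_{kk}M_k)-\tfrac32Q.\tag{5.6}$$

The Cauchy–Schwarz inequality with the weights $|e_{kj'}|$, together with $\nu_{j'}\le1$, gives

$$\begin{aligned}Q&=t^2\sum_{j,j'\in J}\nu_j^2\nu_{j'}^2c_jc_{j'}\Big(\sum_k\langle e_{kj},e_{kj'}\rangle\Big)^2\\&\le t^2\sum_k\sum_{j,j'\in J}\nu_j^2c_jc_{j'}\frac{\langle e_{kj},e_{kj'}\rangle^2}{|e_{kj'}|}\ \le\ t\sum_k\operatorname{tr}(B_{kk}M_k).\end{aligned}$$

The last step uses $M_k\succeq\sum_{j'\in J}c_{j'}e_{kj'}e_{kj'}^\top/|e_{kj'}|$. Since $t\le2\lambda/3$, the right-hand side of (5.6) is nonnegative. Hence

$$\Phi(\chi_\psi)\ge m\Big(t\eta\lambda_0-\tfrac12(2-\eta)t^2\Big)=\frac{4\eta^2\lambda_0^2}{9(2-\eta)}\,m=\frac{m\lambda_0^2}{\kappa^2}.\qquad\square$$

### 5.6. Proof of Theorem 3.3

Consider the vectors $(\tau_{ik}-\tau'_{ik})_{i\in[n]}$, where $\tau$ and $\tau'$ are the weights of two members of $\mathcal C(\emptyset,\emptyset)$. They lie in $[-1,1]^n$. By the construction in Section 6.3, they depend only on the $(x_{i,S},y_i)$. If $C_0\ge2C_1+1$, there are at most $e^{Dd}$ of them.

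Put $u=\ln(p/\delta)+Dd+2$. Outside an event of probability $2e^{-2}\delta$, the Gaussian tail bound gives $|P_nbE_j|\le\sqrt{2u/n}$ for every such vector $b$ and every $j\notin S$. Together with the events of Section 5.3, the failure probability is at most $(1/4+e^{-1}+2e^{-2})\delta<\delta$.

We argue by induction. Suppose that the current gate uses only features in $S$. By Theorem 3.1, so does the point chosen in step 1. Let $\tau$ be its weights.

For step 2 we use the primal–dual witness method [15]. Let $\tilde\gamma$ minimize (3.3) among gates that use only $S$. It exists because all $\tau_{ik}$ are positive. Lemma 5.5 gives, for $j\notin S$,

$$\big|P_n(\tau_k-g_k(x;\tilde\gamma))E_j\big|\le\sqrt{2u/n}+4n^{-3}<\tfrac32\sqrt{u/n}\le\eta\lambda .$$

Fix $k$, and let $V_j=P_n(\tau_k-g_k(x;\tilde\gamma))x_j$ and $V^*=\max_{j\notin S}|V_j|$. Optimality of $\tilde\gamma$ gives $P_n(\tau_k-g_k(x;\tilde\gamma))=0$ and $|V_j|\le\lambda$ for $j\in S$. By (2.3) and (A),

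$$V^*<\eta\lambda+(1-\eta)\max(\lambda,V^*),$$

so $V^*<\lambda$. The subgradient inequality at $\tilde\gamma$ now shows that any gate with a nonzero slope outside $S$ has a strictly larger value of (3.3) than $\tilde\gamma$. This completes the induction. □

### 5.7. Proofs of Theorem 3.4 and Corollary 3.5

We use the likelihood ratio argument of [17]. With probability at least $1-1/n$, all observations lie in $\mathcal B=\{|x_S|\le n^2,\ |y|\le n^2\}$. On this event, let $\psi$ be stationary and use only $S$.

By (5.4), $\Sigma_k^{-1/2}\preceq\sqrt nI$. By (5.5), $\sum_{k,j}|\theta_{kj}|\le n^2$. The first equation of (5.3) then gives $|\Sigma_k^{-1/2}\beta_{k0}|\le n^5$. Stationarity in $\gamma$ means that the gate minimizes (3.3) over its free coordinates. Comparison with $\gamma=0$ gives $\sum_k\|\gamma_k\|_1\le\lambda^{-1}\ln K\le n^2$.

Let $\varepsilon=\frac12n^{-2}(2n^2)^{-q}$. Normalize the largest gate intercept to zero, and raise those below $-n^6$ to $-n^6$. This changes $s_\psi$ on $\mathcal B$ by at most $2Kn^{q/2}e^{2n^4-n^6}\le\varepsilon/2$. In the coordinates $(\gamma,\Sigma_k^{-1/2},\Sigma_k^{-1/2}\beta_{k0},\theta)$, there are now at most $2Kqd$ parameters, each bounded by $n^6$. On $\mathcal B$, the density is $n^{Cq}$-Lipschitz in them.

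Hence there is a deterministic family of $\mathcal N$ functions $\bar f$, vanishing off $\mathcal B$, with $\ln\mathcal N\le CKq^2d\ln n$, such that each of our densities satisfies $s_\psi\le\bar f\le s_\psi+2\varepsilon$ on $\mathcal B$ for some $\bar f$. For this $\bar f$, the Cauchy–Schwarz inequality gives

$$\mathcal A(\bar f):=\mathbb E\int\sqrt{s_0\bar f}\,dy\le1-\tfrac12h^2(s_0,s_\psi)+\tfrac1n .$$

By Markov's inequality, with probability at least $1-1/n$, every $\bar f$ satisfies

$$\prod_{i=1}^n\sqrt{(\bar f/s_0)(y_i|x_{i,S})}\le n\mathcal N\mathcal A(\bar f)^n .$$

Taking logarithms, for $C_0$ large enough,

$$h^2(s_0,s_\psi)\le P_n\ln\frac{s_0}{s_\psi}+\frac{2\ln(n\mathcal N)+2}{n}\le P_n\ln\frac{s_0}{s_\psi}+\frac{qDd}n .$$

Since $-P_n\ln s_\psi\le\mathcal L(\psi)\le\mathcal L(\psi')$, this proves (3.4).

For the corollary, consider a minimizing sequence of $\mathcal L$. Since $\mu>0$, the precision matrices, the standardized slopes and the gate slopes stay bounded. Normalize the gate intercepts as above, and pass to a subsequence along which all coordinates have finite or infinite limits. An expert with $\gamma_{k0}\to-\infty$, $|\Sigma_k^{-1/2}\beta_{k0}|\to\infty$ or $\det\Sigma_k^{-1}\to0$ contributes nothing to the limiting likelihood. Not all experts are of this kind, because $\mathcal L$ stays bounded. Deleting those that are raises the other gates and lowers the penalty. The limit of the remaining experts is therefore a global minimizer.

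With probability tending to one, every stationary point uses only $S$, by Theorem 3.1. If also $\mathcal L(\psi)\le\mathcal L(\psi_0)$, then (3.4) gives

$$h^2(s_0,s_\psi)\le\operatorname{pen}(\psi_0)+qDd/n\to0 .$$

For $j\in S$, the functions of $(y,x_{S\setminus\{j\}})$ form a closed subspace of $L^2(dy\otimes\mathbb P_{X_S})$ that does not contain $\sqrt{s_0}$. Thus $h^2$ is bounded away from zero on the densities that omit feature $j$, and every $j\in S$ is used. □

### 5.8. Proof of Proposition 4.1

(a) With $\rho=1/\sigma$, the one-expert criterion is, up to a constant,

$$-\ln\rho+\tfrac12P_n(\rho y-b-\theta^\top x)^2+\lambda\|\theta\|_1 .$$

It is coercive because $y$ is not constant, so it has a minimizer. If $\theta=0$ there, Lemma 5.3 shows that $r$ is the centered and standardized response, and that $|P_nrx_j|\le\lambda$ for all $j$. For this deterministic $r$, the variables $P_nrx_j$ are i.i.d. $\mathcal N(0,1/n)$. Their maximum exceeds $c\sqrt{\ln p/n}$ with probability tending to one.

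(b) Equal weights, unit variances and the means $x$ and $-x$ give the true conditional density. Gaussian mixtures are identifiable up to labels at $x=1$ and at $x=-1$. Once one gate intercept is fixed, this parameter is therefore an isolated minimizer of the population loss. On a small closed ball around it, $\mathcal L$ converges uniformly in probability to that loss. With probability tending to one, $\mathcal L$ has a minimizer in the interior of the ball, where both slopes are nonzero. □

## 6. PROOFS OF TECHNICAL LEMMAS

### 6.1. Proof of Lemma 5.3

For fixed $\Sigma_k$, the gradient of $-P_n\ln s_\psi$ is $-P_n\tau_kr_k$ in $\Sigma_k^{-1/2}\beta_{k0}$ and $-P_n\tau_kr_kx_j$ in $\theta_{kj}$. This gives (5.3).

Next keep $\beta$ fixed, and replace $\Sigma_k^{-1}$ by $\Sigma_k^{-1/2}(I+\epsilon U)\Sigma_k^{-1/2}$ with $U$ symmetric. The derivative of $\mathcal L$ at $\epsilon=0$ is

$$\tfrac12\operatorname{tr}\Big(U\big[P_n\tau_k(r_kr_k^\top-I)+\lambda M_k+2\mu\Sigma_k^{-1}\big]\Big).$$

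It vanishes for every $U$, which gives (5.4). The right-hand side of (5.4) is positive semidefinite and $P_n\tau_k\le1$, so the first part of (5.5) follows. Taking traces and summing over $k$ gives the second part. □

### 6.2. Proof of Lemma 5.4

The map $T_k$ is affine, with determinant $\det(I+NW_k^\top W_k)=\det(I+B_{kk})>0$. We substitute $z'=T_k(z)$ in the $k$th integral. It then suffices to prove that, for every $z'$,

$$\sum_k\tau_k(z_k)e^{-\zeta_k(z_k)}\le1,\qquad\text{where }z_k=T_k^{-1}(z').\tag{6.1}$$

Put

$$V_k=W_kN^{1/2},\qquad H=\sum_lV_l^\top V_l,\qquad\rho_k=r_k(z_k),\qquad u_k=V_k^\top\rho_k .$$

Then $z_k=z'+N^{1/2}u_k$ and $\zeta_k(z_k)=u_k^\top(I+H)u_k$. Moreover $r_l(z_k)=\rho_l+V_l(u_l-u_k)$. Since $V_l^\top V_l\preceq H$,

$$\begin{aligned}\tfrac12|r_l(z_k)|^2&\le\tfrac12|\rho_l|^2+u_l^\top(u_l-u_k)+\tfrac12(u_l-u_k)^\top H(u_l-u_k)\\&=\tfrac12|\rho_l|^2+u_l^\top(I+\tfrac12H)u_l-u_k^\top(I+H)u_l+\tfrac12u_k^\top Hu_k .\end{aligned}$$

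Define

$$\pi_l=\exp\big(\alpha_l-\tfrac12|\rho_l|^2-u_l^\top(I+\tfrac12H)u_l\big),\qquad A_{kl}=\exp\big(u_k^\top(I+H)u_l\big).$$

The denominator of $\tau_k(z_k)$ is at least $(A\pi)_k\exp(-\frac12u_k^\top Hu_k)$. Its numerator equals $\pi_k\exp(u_k^\top(I+\frac12H)u_k)$. Therefore

$$\tau_k(z_k)e^{-\zeta_k(z_k)}\le\pi_kw_k,\qquad\text{where }w_k=1/(A\pi)_k .$$

The matrix $A$ is symmetric with positive entries. It is the entrywise exponential of a Gram matrix, so $A-\mathbf 1\mathbf 1^\top\succeq0$ by the Schur product theorem. Using this and then $2w_kw_l\le w_k^2+w_l^2$, we obtain

$$\Big(\sum_k\pi_kw_k\Big)^2\le\sum_{k,l}A_{kl}\pi_k\pi_lw_kw_l\le\sum_{k,l}A_{kl}\pi_k\pi_lw_k^2=\sum_k\pi_k w_k .$$

Hence $\sum_k\pi_kw_k\le1$, which proves (6.1). □

### 6.3. Proof of Lemma 5.5

Let $m=|J|$, and work on $\mathcal T$. By (5.5), the configuration $\chi_\psi$ satisfies

$$\sum_{j\in J}c_j\le n^2,\qquad |r_{ik}-o_{ik}|\le n^4,\qquad\sum_k\tau_{ik}|r_{ik}|^2\le n^2\quad\text{for each }i.\tag{6.2}$$

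In particular, $\|B_{kl}\|_F$ and $\operatorname{tr}B_{kk}$ are at most $n^2$. The terms of (5.2) that are quadratic in $r_{ik}$ are nonpositive, so

$$\xi_{ik}\le2mn^2(1+|r_{ik}|),\qquad|\xi_{ik}|\le Cmn^5(1+|r_{ik}|^2).\tag{6.3}$$

We modify $\chi_\psi$ in three steps.

*Step 1: remote experts.* Discard the pair $(i,k)$ if some coordinate of $o_{ik}$ exceeds $n^{10}$ in absolute value. This means setting $\alpha_{ik}=-\infty$ and $o_{ik}=0$. Such pairs originally have $|r_{ik}|\ge n^{10}/2$. By (6.2), for each $i$,

$$\sum_{k\text{ discarded}}\tau_{ik}\le4n^{-18},\qquad\sum_{k\text{ discarded}}\tau_{ik}|r_{ik}|\le2n^{-8}.$$

So each $i$ retains an expert. By (6.3), the discarded pairs contributed at most $Cmn^{-6}$ to $\Phi$. The retained weights are multiplied by factors in $[1,1+8n^{-18}]$, and $\sum_k\tau_{ik}|\xi_{ik}|\le Cmn^7$. Thus $\Phi$ decreases by at most $Cmn^{-6}$, and each weight changes by at most $8n^{-18}$.

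*Step 2: small weights.* Retained pairs satisfy $|r_{ik}|\le n^{11}$. For each $i$, subtract the largest retained $\alpha_{ik}$ from all of them, which changes no weight. Then raise the retained values below $-n^{30}$ to $-n^{30}$. An affected weight is at most $\exp(n^{22}-n^{30})$ both before and after this change. By (6.3), $\Phi$ changes by at most $mn^{-6}$, and each weight by at most $n^{-6}$.

*Step 3: rounding.* The retained coordinates now lie in the convex set

$$|\alpha_{ik}|\le n^{30},\quad\|o_{ik}\|_\infty\le n^{10},\quad c_j>0,\quad\sum_jc_j\le n^2,\quad\sum_k|e_{kj}|\le1 .$$

Give it the norm

$$\max_{i,k}|\alpha_{ik}|+\max_{i,k}\|o_{ik}\|_\infty+\sum_j|c_j|+\max_j\sum_k|e_{kj}| .$$

On this set, $r_{ik}$, $\tau_{ik}$, $B_{kl}$ and each coordinate of $v_{ik}$ are bounded by $n^C$ and are $n^C$-Lipschitz. Since $|E_{ij}|\le2n^2$ and the absolute row sums of $\bar\Lambda$ are at most $2$, the function $\Phi$ is $mn^C$-Lipschitz.

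Let $L$ be a sufficiently large fixed integer power of $n$. Round the retained $\alpha_{ik}$ and the coordinates of $o_{ik}$ toward zero to multiples of $1/L$. Replace $(c_j)_j$, and each $(e_{kj})_k$, by a point of a fixed $1/L$-net of its range. The three steps together lower $\Phi$ by at most $m/n$ and change each weight by at most $n^{-5}$.

*Counting.* By Lemma A.1, the nets allow at most $(1+2n^2L)^m(1+2L)^{Kqm}$ values of $(c,e)$.

Given $\mathcal F_J$, the original arrays $(\alpha,o)$ depend linearly on at most $2Kq(d+|G|)$ real coefficients. The output of the three steps for $(\alpha,o)$ is determined by two families of comparisons:

- each coordinate of $o_{ik}$ with the multiples of $1/L$ in $[-n^{10},n^{10}]$;
- each difference $\alpha_{ik}-\alpha_{il}$ with the multiples of $1/L$ in $[-n^{30},n^{30}]$.

These are the signs of at most $n^C$ affine functions of the coefficients. By Lemma A.2, there are at most $n^{CKq(d+|G|)}$ outputs, whatever the values of the $y_i$ and $x_{i,S\cup G}$.

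Let $\mathcal C(J,G)$ consist of all configurations formed from these outputs and the net points, for each number of experts up to $K$. It depends only on $(y_i,x_{i,S\cup G})_{i\in[n]}$ and has the stated size. The last assertion of the lemma follows by applying Steps 2 and 3 with $J=\emptyset$, $o_{ik}=0$ and $\alpha_{ik}=\gamma_{k0}+\gamma_k^\top x_i$. □

## 7. CONCLUSIONS

Under Assumption (A) and above the level (3.1), the scaled Lasso keeps irrelevant features out of the experts at every stationary point whose gate is free of them, with high probability. This needs neither global optimization, nor a correct model, nor bounds on the parameters. For mixtures of regressions it covers every fixed point of EM, and for high-dimensional soft-max gates it covers every run of the scheme in Section 3. It remains open whether the constant $3/2$ can be replaced by $\sqrt2$, and whether the irrepresentable condition for $S$ alone suffices.

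## APPENDIX A. TECHNICAL RESULTS

**Lemma A.1.** *Any subset of a ball of radius $b$ in an $m$-dimensional normed space contains an $\varepsilon$-net of itself with at most $(1+2b/\varepsilon)^m$ points.*

*Proof.* Take a maximal $\varepsilon$-separated subset. The balls of radius $\varepsilon/2$ around its points are disjoint and lie in a ball of radius $b+\varepsilon/2$. Compare volumes. □

**Lemma A.2.** *A family of $M$ affine functions on $\mathbb R^m$ has at most $(2M+1)^m$ sign patterns in $\{-,0,+\}^M$.*

*Proof.* Let $F(M,m)$ be the largest number of patterns. Each pattern is realized on a convex set. A new nonconstant function splits such a set into at most three parts, and only if the set meets its zero hyperplane. Hence $F(M,m)\le F(M-1,m)+2F(M-1,m-1)$. Induction from $F(0,m)=F(M,0)=1$ gives the bound. □

## REFERENCES

[1] F. Chamroukhi and B.-T. Huynh. Regularized maximum likelihood estimation and feature selection in mixtures-of-experts models. arXiv:1810.12161, 2018.

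[2] J. Chen, X. Tan and R. Zhang. Inference for normal mixtures in mean and variance. *Statistica Sinica*, 18, 2008.

[3] Y. Chen, D. Song, X. Xi and Y. Zhang. Local minima structures in Gaussian mixture models. *IEEE Transactions on Information Theory*, 70, 2024.

[4] E. Devijver. An $\ell_1$-oracle inequality for the Lasso in finite mixture of multivariate Gaussian regression models. arXiv:1410.4682, 2014.

[5] N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2016.

[6] R. A. Jacobs, M. I. Jordan, S. J. Nowlan and G. E. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 3, 1991.

[7] A. Khalili. New estimation and feature selection methods in mixture-of-experts models. *Canadian Journal of Statistics*, 38, 2010.

[8] A. Khalili and J. Chen. Variable selection in finite mixture of regression models. *Journal of the American Statistical Association*, 102, 2007.

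[9] A. Khalili, P. Liu, H. Nguyen and N. Ho. Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851, 2026.

[10] P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, 45, 2017.

[11] C. Meynet. An $\ell_1$-oracle inequality for the Lasso in finite mixture Gaussian regression models. *ESAIM: Probability and Statistics*, 17, 2013.

[12] A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*, 2023.

[13] T. Nguyen, H. D. Nguyen, F. Chamroukhi and G. J. McLachlan. An $l_1$-oracle inequality for the Lasso in mixture-of-experts regression models. arXiv:2009.10622, version of May 2022.

[14] N. Städler, P. Bühlmann and S. van de Geer. $\ell_1$-penalization for mixture regression models. *TEST*, 19, 2010.

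[15] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55, 2009.

[16] Z. Wang, Q. Gu, Y. Ning and H. Liu. High dimensional EM algorithm: statistical optimization and asymptotic normality. *NeurIPS*, 2015.

[17] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 1995.

[18] W. Xu, M. Fazel and S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*, 2024.

[19] X. Yi and C. Caramanis. Regularized EM algorithms: a unified framework and statistical guarantees. *NeurIPS*, 2015.

[20] P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7, 2006.

[21] N. Tsikouras, Y. Pantis, I. Mitliagkas and C. Tzamos. A derandomization framework for structure discovery: applications in neural networks and beyond. arXiv:2510.19382, 2025.
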